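\documentclass[oneside,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,bm,enumitem,natbib}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{\mathbb{V}ar}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mh}{\hat m_{\bm H}}
\newcommand{\mH}{m_{\bm H}}
\newcommand{\lH}{\ell_{\bm H}}
\newcommand{\err}{\mathcal E}
\newcommand{\wrap}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Bias and variance of nonparametric circular regression with arbitrarily many mixed covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

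\begin{abstract}
Directional responses are often recorded together with so many experimental factors that most combinations of levels are never observed. The known bias and variance expansions for the product-kernel circular regression estimator require a fixed number of factors and a vanishing amount of smoothing across levels. We prove a finite-sample bias and variance formula that holds for every design, nonnegative kernel and bandwidth, with absolute constants in the remainders. If the response has a bounded conditional density and the smoothed resultant length stays away from zero, the resulting mean squared error formula is asymptotically exact whenever the estimator is consistent, and consistency has a simple necessary and sufficient condition. The known expansions are a special case. For a growing number of factors we locate the threshold below which the classical variance formula fails. It lies strictly between the thresholds for consistency and for asymptotic normality. We also find the pointwise minimax risk, with its constant, in a balanced design with many factors, and we attain it with a capped product kernel. Bandwidths justified by the classical formula can miss this risk by an arbitrarily large factor.
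\end{abstract}
\begin{flushleft}
\small\textbf{Keywords:} Circular data; Categorical kernels; Effective sample size; Minimax risk; Random energy model.
\end{flushleft}

\section{Introduction}

Experiments on orientation and movement produce angles whose distribution depends on continuous quantities, such as distance, and on categorical ones, such as sensory condition, visual ability or room layout. The number of cells grows geometrically with the number of factors, so the cell of interest may contain few observations or none. Product kernels \citep{AA,RL} deal with this by borrowing observations from similar cells. To decide how much to borrow, one needs the bias and variance of the estimator when the borrowed observations carry most of the weight.

Kernel regression with a circular response was studied by \citet{DPT} for one continuous predictor and by \citet{MV} for several. \citet{NPR} obtained adaptive pointwise rates. \citet{FM} introduced the Nadaraya--Watson (NW) estimator with mixed covariates. Their Theorem~2.1 gives a bias of order $h^2+\lambda$ and the variance $R(K)\sigma_1^2/(nh^k\ell^2f)$. It assumes a fixed smooth model with $k$ continuous and $p$ categorical covariates, and bandwidths $h\propto n^{-1/(4+k+p)}$ and $\lambda\propto h^2$. In that regime the share of the weight given to other cells tends to zero. For real responses, \citet{SZ} prove asymptotic normality under much more general design distributions, including singular ones.

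Highly unequal weights have been studied in other fields. Sums of random exponentials have separate thresholds for the law of large numbers and for the central limit theorem \citep{BKL,BBM}. \citet{BM} brought this random energy picture to kernel density estimation and found that the optimal bandwidth can lie outside the Gaussian phase. \citet{ZP} used it to derive, by physical arguments, the limiting value of a high-dimensional NW estimator, leaving its mean squared error as a conjecture. In importance sampling, \citet{CD} identified the required sample size, \citet{Ag} and \citet{DJ} bounded the bias and moments of self-normalized averages, and \citet{Io} proposed truncating the weights. For a fixed weight distribution, \citet{MO} and \citet{FJT} studied the expected sum of squared normalized weights. We know of no variance formula, in these works or in the circular literature, that is asymptotically exact along arbitrary sequences of designs and bandwidths.

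The present paper gives such a formula for the estimator of \citet{FM}. It contributes: (i) finite-sample bias and variance expansions that need no smoothness, design density or moment condition, together with a characterization of consistency (Theorem~\ref{thm:main}); (ii) an extension of their expansions to categorical bandwidths that do not vanish (Corollary~\ref{cor:fixed}); (iii) the threshold for the validity of the classical variance formula, and the variance beyond it (Theorems~\ref{thm:general} and~\ref{thm:balanced}); and (iv) an exact minimax risk with many factors, with an estimator that attains it (Theorem~\ref{thm:minimax}). The proof of (i) combines three classical ideas: norming by a truncated mean, as in Feller's weak law, the operator method of \citet{Tr}, and the single large jump principle for heavy-tailed sums.

Section~\ref{sec:model} sets out the model, the estimator and the main theorem. Section~\ref{sec:many} treats a growing number of covariates, Section~\ref{sec:bw} turns to the choice of bandwidths, and Section~\ref{sec:disc} discusses the scope of the results. The full assumptions and all proofs are in the Supplementary Material that follows the references.

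\section{The circular regression model and the product-kernel estimator}
\label{sec:model}

Let $(\bm X_i,\bm Z_i,\Theta_i)$, $i=1,\dots,n$, be independent copies of $(\bm X,\bm Z,\Theta)$. Here $\bm X\in\mathbb R^k$, $\bm Z$ lies in a product $\mathcal Z$ of $p$ finite sets, and
\[
\Theta=[m(\bm X,\bm Z)+\varepsilon]\ (\operatorname{mod}\,2\pi),\qquad
\E[e^{\ii\varepsilon}\mid\bm X,\bm Z]=\ell(\bm X,\bm Z)>0 .
\]
The distribution, including $k$, $p$ and the numbers of levels, may depend on $n$. We write $\wrap\theta$ for the representative of an angle in $(-\pi,\pi]$, $\Arg$ for the principal argument (with any fixed value at $0$), and $d_H$ for the Hamming distance. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if this ratio stays away from $0$ and $\infty$.

Fix a point $(\bm x,\bm z)$, nonnegative kernels $K$ on $\mathbb R^k$ and $L_{\bm\lambda}$ on $\mathcal Z^2$, and bandwidths $\bm H=(\bm h,\bm\lambda)$. In complex notation, the $\operatorname{atan2}$ estimator of $m=m(\bm x,\bm z)$ is
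\begin{equation}\label{eq:est}
\mh=\Arg\sum_{i=1}^nW_ie^{\ii\Theta_i},\qquad
W_i=K[(\bm X_i-\bm x)/\bm h]\,L_{\bm\lambda}(\bm z,\bm Z_i),
\end{equation}
with coordinatewise division. Let $W$ denote a generic weight. When $\E W^2<\infty$, the delta method suggests the \emph{classical} center and variance
\begin{equation}\label{eq:classical}
m^\circ=\Arg\E[We^{\ii\Theta}],\qquad
V^\circ=\frac{\E[W^2\sin^2(\Theta-m^\circ)]}{n\,|\E[We^{\ii\Theta}]|^2}.
\end{equation}

These expectations can be dominated by weights that almost never occur in a sample of size $n$. We therefore replace $n\E W$ by a truncated version. Suppose that $n\Prob(W>0)>1$, and let $b>0$ solve
\begin{equation}\label{eq:b}
n\,\E\min(W/b,1)=1 .
\end{equation}
The solution exists and is unique: the left side decreases continuously from $n\Prob(W>0)$ to $0$, and does so strictly once it is below $n\Prob(W>0)$. Put $T=W/b$ and $\bar T=\min(T,1)$, and define
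\[
v=n\E\bar T^2\in[1/n,1],\qquad \lH e^{\ii \mH}=n\E[\bar Te^{\ii\Theta}],\quad 0\le\lH\le1 .
\]
The number $1/v$ is an effective sample size, $\mH$ is a smoothed mean direction, and $\lH$ is a smoothed resultant length. We suppose that $\lH>0$, so that $\mH$ is defined, and set
\[
\nu=\frac{v}{\lH^2},\qquad \xi=\frac{Te^{\ii(\Theta-\mH)}}{\lH},\qquad S=\sum_{i=1}^n\xi_i,\qquad \err=\wrap{\mh-\mH}.
\]
Up to a rotation and a change of scale, the coordinates of $S$ are the weighted sums of cosines and sines in \eqref{eq:est}. The first result concerns these Cartesian components.

\begin{proposition}\label{prop:cart}
Let $g:\mathbb C=\mathbb R^2\to\mathbb R$ be four times continuously differentiable, with $g$ and its partial derivatives up to order four bounded by $1$. Put $\Gamma=n\E[g(1+\xi-1/n)-g(1)]$. Then, for an absolute constant $C$,
\[
|\Gamma|\le C\nu,\qquad |\E g(S)-g(1)-\Gamma|\le C\nu^2 .
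\]
\end{proposition}

The argument is singular at the origin, so passing from $S$ to $\mh$ produces a further remainder. Define
\begin{equation}\label{eq:V}
V=n\,\E\big[\Arg(1+\xi)^2\big],\qquad
r=n\,\E\left[\mathbb I\{|\xi|>1/8\}\min\Big\{1,\frac{\sqrt\nu}{\min(1,|1+\xi|)}\Big\}\right],
\end{equation}
with $\sqrt\nu/0=\infty$. Parts (a) and (b) below need no further assumption. Parts (c) and (d) use assumption (A1), which says that the conditional density of $\Theta$ given $(\bm X,\bm Z)$ is bounded by a number $B$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for every $n$, every distribution, and all kernels and bandwidths as above.
\begin{enumerate}[label=(\alph*)]
\item $|\E\err|\le C\nu$, $\E\err^2\le C\nu$ and $|\Var(\err)-V|\le C(\nu^2+r)$.
\item Let $\theta$ be any angle, for instance $\theta=m$, such that $\beta=\wrap{\mH-\theta}$ satisfies $|\beta|\le\pi/2$. Then
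\begin{align*}
|\E\wrap{\mh-\theta}-\beta|&\le C\nu,\\
|\E\wrap{\mh-\theta}^2-\beta^2-\E\err^2|&\le C|\beta|\nu,\\
|\Var\wrap{\mh-\theta}-V|&\le C(|\beta|\nu+\nu^2+r).
\end{align*}
\item Under (A1), $r\le CB\nu^{3/2}\log(2+1/\nu)$ and $\inf_\theta\E\wrap{\mh-\theta}^2\ge v/(CB^4)$. The second bound holds even if $\lH=0$.
\item Consider any sequence of models and bandwidths satisfying (A1), with $B$ and $1/\lH$ bounded. If $v\to0$, then $\Var(\err)\sim V\asymp v$. Moreover, $\wrap{\mh-m}\to0$ in probability if and only if $v\to0$ and $\wrap{\mH-m}\to0$. In that case
\[
\Var\wrap{\mh-m}\sim V,\qquad \E\wrap{\mh-m}^2\sim\wrap{\mH-m}^2+V .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The angle $\Arg(1+\xi)$ is the rotation that one observation produces in a resultant of typical length and direction. The variance is the sum of the mean squared rotations. The delta method replaces the rotation by $\operatorname{Im}\xi$. This is accurate for light observations, but it overstates the effect of very heavy ones, since no rotation exceeds $\pi$. If $W\le b\lH/8$ almost surely, then $r=0$.
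\end{remark}

We next specialize to a fixed model with design density $f$ and a common bandwidth $h$. The categorical kernel is scaled so that $L_{\bm\lambda}\le1$. Define $g_{\bm\lambda}\ge0$ and $m_{\bm\lambda}$ by
\begin{equation}\label{eq:G}
G_{\bm\lambda}(\cdot)=g_{\bm\lambda}(\cdot)e^{\ii m_{\bm\lambda}(\cdot)}
=\sum_{\tilde{\bm z}\in\mathcal Z}L_{\bm\lambda}(\bm z,\tilde{\bm z})\,(f\ell e^{\ii m})(\cdot,\tilde{\bm z}).
\end{equation}
Let $\mu_2(K)=\int y_1^2K(\bm y)\,d\bm y$ and $R(K)=\int K^2$. Assumption (A2) asks for the usual smoothness at the point $\bm x$ and for $h\to0$, $nh^k\to\infty$. It does not ask for $\bm\lambda\to\bm0$.

\begin{corollary}\label{cor:fixed}
Under (A2), with $g_{\bm\lambda}$, $m_{\bm\lambda}$ and their derivatives evaluated at $\bm x$,
\begin{align*}
\E\wrap{\mh-m_{\bm\lambda}}&=\mu_2(K)h^2\left\{\frac{\nabla g_{\bm\lambda}^\top\nabla m_{\bm\lambda}}{g_{\bm\lambda}}+\frac12\operatorname{tr}\nabla^2m_{\bm\lambda}\right\}+o(h^2)+O\Big(\frac1{nh^k}\Big),\\
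\Var\wrap{\mh-m_{\bm\lambda}}&=\frac{R(K)}{nh^kg_{\bm\lambda}^2}\sum_{\tilde{\bm z}}L_{\bm\lambda}(\bm z,\tilde{\bm z})^2f(\bm x,\tilde{\bm z})\,\E[\sin^2(\Theta-m_{\bm\lambda})\mid\bm x,\tilde{\bm z}]+o\Big(\frac1{nh^k}\Big).
\end{align*}
\end{corollary}

\begin{remark}
Take $L_{\bm\lambda}=\lambda^{d_H}$ with $\lambda\to0$. Then $G_{\bm\lambda}$ and its derivatives at $\bm x$ tend to those of $(f\ell e^{\ii m})(\cdot,\bm z)$, and \eqref{eq:G} gives
\[
\wrap{m_{\bm\lambda}-m}=\lambda\sum_{d_H(\tilde{\bm z},\bm z)=1}\frac{(\ell f)(\bm x,\tilde{\bm z})}{(\ell f)(\bm x,\bm z)}\sin[m(\bm x,\tilde{\bm z})-m(\bm x,\bm z)]+O(\lambda^2).
\]
The leading variance term becomes $R(K)\sigma_1^2/(nh^k\ell^2f)$, where $\sigma_1^2=\E[\sin^2\varepsilon\mid\bm x,\bm z]$. Theorem~\ref{thm:main}(b) lets us recenter at $m$. For $h\propto n^{-1/(4+k+p)}$ with $p\ge1$ we have $1/(nh^k)=o(h^2)$, so both expansions in Theorem~2.1 of \citet{FM} follow. An Aitchison--Aitken kernel with $c$ levels and parameter $\lambda'$ corresponds to $\lambda=\lambda'/[(c-1)(1-\lambda')]$. In that parametrization the categorical bias carries an additional factor $1/(c-1)$.
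\end{remark}

\section{A growing number of covariates}
\label{sec:many}

\subsection{General designs}

Put $U=W/(n\E W)$ and $a_n(q)=n\E U^q$. Assumption (A3) says that, for some $s_n\to\infty$,
\begin{equation}\label{eq:F}
s_n^{-1}\log a_n(q)\to F(q)
\end{equation}
on a neighborhood of $[1,2]$, where $F$ is differentiable with $F'(1)<0$, and that the weighted resultant length stays away from zero. This is a condition of G\"artner--Ellis type. It does not require independent covariates or equal bandwidths. The function $F$ is convex, with $F(1)=0$. Let $\alpha=2$ if $F'(2)\le0$, and otherwise let $\alpha\in(1,2)$ be a zero of $F'$. Then $F(\alpha)=\min_{[1,2]}F<0$.

\begin{theorem}\label{thm:general}
Assume (A1), with $B$ fixed, and (A3).
\begin{enumerate}[label=(\alph*)]
\item $\Var(\err)\sim V=\exp\{s_n[F(\alpha)+o(1)]\}$ and $\wrap{\mH-m^\circ}=o(\sqrt V)$.
\item If $F'(2)<0$, then $V\sim V^\circ$. If $F'(2)>0$, then $V/V^\circ=\exp\{-s_n[F(2)-F(\alpha)+o(1)]\}\to0$.
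\item If $2F'(2)<F(2)$, then $\err/\sqrt V\to N(0,1)$ in distribution. If $2F'(2)>F(2)$, then $\err/\sqrt V\to0$ in probability.
\end{enumerate}
\end{theorem}

\subsection{Balanced designs}

Assumption (A4) describes a balanced design. The vector $\bm Z$ is uniform on $\{1,\dots,c\}^p$ with $p\to\infty$, the vector $\bm X$ has a fixed density $f_{\bm X}$, and $\bm X,\bm Z,\varepsilon$ are independent. The regression function belongs to $\mathcal M(A)$ with $A=A_n\to0$. This is the class of real functions, twice continuously differentiable in the continuous argument, that satisfy
\[
\|\nabla_{\bm x}m\|\le1,\qquad\|\nabla^2_{\bm x}m\|\le1,\qquad
|m(\cdot,\bm z')-m(\cdot,\bm z'')|\le A\,d_H(\bm z',\bm z'')/p
\]
everywhere. Thus each factor may have a small effect, and the factors may interact.

Let $D=d_H(\bm Z,\bm z)$, $\pi_j=\Prob(D=j)$ and $N=nh^kf_{\bm X}(\bm x)$. Take $L_{\bm\lambda}(\bm z,\bm Z)=\lambda^D$ with $\lambda\in(0,1)$, and define
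\[
M(q)=\frac{1+(c-1)\lambda^q}{c},\quad u_q=\frac{(c-1)\lambda^q}{1+(c-1)\lambda^q},\quad
I(u)=u\log\frac{cu}{c-1}+(1-u)\log[c(1-u)].
\]
On $[0,1-1/c]$ the function $I$ decreases strictly from $\log c$ to $0$. The three thresholds are
\[
\rho_1=I(u_1),\qquad\rho_2=u_2\log\lambda-\log M(1),\qquad\rho_3=I(u_2).
\]

\begin{theorem}\label{thm:balanced}
Assume (A4), fix $\lambda\in(0,1)$, and let $p^{-1}\log N\to\rho\in(0,\infty)$. Then $0<\rho_1<\rho_2<\rho_3<\log c$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\rho<\rho_1$, then $\liminf_n\inf_\theta\E\wrap{\mh-\theta}^2>0$. If $\rho>\rho_1$, then $\mh$ is consistent and $\Var\wrap{\mh-m}\sim V$.
\item If $\rho_1<\rho<\rho_2$, then $V/V^\circ\to0$ exponentially fast in $p$, and
\begin{equation}\label{eq:heavy}
V\sim N\pi_{j_n}\sum_{j\in\mathbb Z}\lambda^{-\alpha j}\int\E\Big[\Arg\big(1+\omega_n\lambda^jK(\bm y)e^{\ii\varepsilon}/\ell\big)^2\Big]d\bm y .
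\end{equation}
Here $\alpha\in(1,2)$ solves $u_\alpha\log\lambda=\rho+\log M(1)$, and
\[
j_n=\left\lfloor\frac{\log[NM(1)^p]}{\log\lambda}\right\rfloor,\qquad\omega_n=\frac{\lambda^{j_n}}{NM(1)^p}\in[1,1/\lambda).
\]
\item If $\rho>\rho_2$, then $V\sim V^\circ\sim\dfrac{R(K)\sigma_1^2}{N\ell^2}\Big[\dfrac{M(2)}{M(1)^2}\Big]^p$.
\item If $\rho>\rho_3$, then $\err/\sqrt V\to N(0,1)$ in distribution. If $\rho_1<\rho<\rho_3$, then $\err/\sqrt V\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
The values $\rho_1$ and $\rho_3$ are the analogues of the thresholds in \citet{BKL} and \citet{BBM}, and $p\rho_1$ is the Kullback--Leibler divergence that appears in \citet{CD}. The threshold $\rho_2$ has no counterpart for the variance of a plain sum. It arises because the angular error is bounded. Below it, the variance involves the whole error distribution, and not only $\sigma_1^2/\ell^2$. For $c=2$ and $\lambda=0.1$ the thresholds are about $0.389$, $0.575$ and $0.638$. At $\rho=0.45$, for example, $V^\circ$ grows exponentially while the true variance decays exponentially.
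\end{remark}

\section{Bandwidth selection}
\label{sec:bw}

We stay with the balanced design and ask how well the estimator can be tuned.

\subsection{A capped categorical kernel}

The behavior for $\rho_1<\rho<\rho_3$ is caused by rare observations that match $\bm z$ in unusually many factors. Borrowing the idea of weight truncation from \citet{Io}, we consider
\[
L^{\rm cap}_\lambda(\bm z,\bm Z)=\min(\lambda^D,\lambda^{pu_1}).
\]
The cap is placed at the Hamming distance $pu_1$, around which most of the weight lies. The superscript ``cap'' marks quantities computed with this kernel.

\begin{proposition}\label{prop:cap}
Under the conditions of Theorem~\ref{thm:balanced}, let $\rho>\rho_1$. Then $\err^{\rm cap}/\sqrt{V^{\rm cap}}\to N(0,1)$ in distribution, and
\[
\Var(\err^{\rm cap})\sim V^{\rm cap}\sim V^{\circ,\rm cap}=e^{-p[\rho-\rho_1+o(1)]},\qquad
\wrap{\mH^{\rm cap}-m^\circ}=O(Ap^{-1/2}+A^2+h^2).
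\]
Moreover, $V^{\rm cap}/V\to0$ exponentially fast in $p$.
\end{proposition}

\subsection{Minimax risk}

For an estimator $\tilde m$, let $\mathcal R(\tilde m)=\sup_{m\in\mathcal M(A)}\E\wrap{\tilde m-m(\bm x,\bm z)}^2$. Define also
\[
J(u)=\log\{c[(1-u)^2+u^2/(c-1)]\},
\]
which, like $I$, decreases strictly from $\log c$ to $0$ on $[0,1-1/c]$.

\begin{theorem}\label{thm:minimax}
Assume (A4) with von Mises errors. Let $p^{-1}\log n\to\rho_0$ and $p^{-1}\log(1/A)\to\gamma\ge0$, and suppose that $\rho^*=\rho_0-(2+k/2)\gamma\in(0,\log c)$. Define $u^*,u^\circ\in(0,1-1/c)$ by $I(u^*)=J(u^\circ)=\rho^*$.
\begin{enumerate}[label=(\alph*)]
\item The minimax risk over all estimators satisfies $\inf_{\tilde m}\mathcal R(\tilde m)\sim(u^*A)^2$. The capped estimator attains it with $h^2=A/p$ and a suitable sequence $\lambda_n$. If $\gamma=0$, so does the estimator with kernel $\lambda_n^D$.
\item Let $\gamma=0$ and use the kernel $\lambda_n^D$. For any $h\to0$ and $\lambda_n\in(0,1]$ such that $V^\circ\to0$,
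\[
\liminf_n\frac{\mathcal R(\mh)}{\inf_{\tilde m}\mathcal R(\tilde m)}\ge\Big(\frac{u^\circ}{u^*}\Big)^2>1 .
\]
The ratio $u^\circ/u^*$ tends to infinity as $\rho^*\uparrow\log c$.
\end{enumerate}
\end{theorem}

\begin{remark}
A plug-in bandwidth that drives the classical approximation of the mean squared error to zero must have $V^\circ\to0$. For $\gamma=0$, the original estimator is therefore asymptotically minimax, but only at bandwidths that the classical formula would reject. For $c=2$ and $\rho^*=0.6$, one has $u^*\approx0.0188$ and $u^\circ\approx0.0466$, so the risk is inflated more than sixfold.
\end{remark}

\section{Discussion}
\label{sec:disc}

The pair $(\mH,V)$ describes the circular NW estimator both when the target cell is well populated and when all the information is borrowed from other cells. In the first case it gives back the known expansions. In the second it shows that the delta method can overstate the variance by a power of the local sample size $N$, which leads to too much smoothing. Capping the categorical kernel restores asymptotic normality and the usual variance formula for all $\rho>\rho_1$.

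The results are pointwise and concern independent observations and deterministic bandwidths. Theorem~\ref{thm:main} uses the nonnegativity of the weights and their independence across observations, so it does not cover local linear fits. Theorem~\ref{thm:balanced} does not describe the transitions at the three critical values, and the minimax constant is established only for balanced designs. Whether cross-validation finds the bandwidths of Theorem~\ref{thm:minimax}(a) is a natural next question.

\begin{thebibliography}{99}\small
\bibitem[Agapiou et al.(2017)]{Ag} Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. \emph{Statist. Sci.}, 32:405--431.
\bibitem[Aitchison and Aitken(1976)]{AA} Aitchison, J. and Aitken, C. G. G. (1976). Multivariate binary discrimination by the kernel method. \emph{Biometrika}, 63:413--420.
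\bibitem[Ben Arous et al.(2005)]{BBM} Ben Arous, G., Bogachev, L. V., and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. \emph{Probab. Theory Related Fields}, 132:579--612.
\bibitem[Biroli and M\'ezard(2024)]{BM} Biroli, G. and M\'ezard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.
\bibitem[Bovier et al.(2002)]{BKL} Bovier, A., Kurkova, I., and L\"owe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. \emph{Ann. Probab.}, 30:605--651.
\bibitem[Chatterjee and Diaconis(2018)]{CD} Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28:1099--1135.
\bibitem[Deligiannidis et al.(2024)]{DJ} Deligiannidis, G., Jacob, P. E., Khribch, E. M., and Wang, G. (2024). On importance sampling and independent Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514.
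\bibitem[Di Marzio et al.(2013)]{DPT} Di Marzio, M., Panzera, A., and Taylor, C. C. (2013). Non-parametric regression for circular responses. \emph{Scand. J. Stat.}, 40:238--255.
\bibitem[Francisco-Fern\'andez and Meil\'an-Vila(2026)]{FM} Francisco-Fern\'andez, M. and Meil\'an-Vila, A. (2026). Analyzing directional errors in spatial orientation using nonparametric circular regression with mixed covariates. arXiv:2604.21498.
\bibitem[Fuchs et al.(2001)]{FJT} Fuchs, A., Joffe, A., and Teugels, J. L. (2001). Expectation of the ratio of the sum of squares to the square of the sum: exact and asymptotic results. \emph{Teor. Veroyatnost. i Primenen.}, 46:297--310.
\bibitem[Ionides(2008)]{Io} Ionides, E. L. (2008). Truncated importance sampling. \emph{J. Comput. Graph. Statist.}, 17:295--311.
\bibitem[McLeish and O'Brien(1982)]{MO} McLeish, D. L. and O'Brien, G. L. (1982). The expected ratio of the sum of squares to the square of the sum. \emph{Ann. Probab.}, 10:1019--1028.
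\bibitem[Meil\'an-Vila et al.(2021)]{MV} Meil\'an-Vila, A., Francisco-Fern\'andez, M., Crujeiras, R. M., and Panzera, A. (2021). Nonparametric multiple regression estimation for circular response. \emph{TEST}, 30:650--672.
\bibitem[Nguyen et al.(2022)]{NPR} Nguyen, T. D., Pham Ngoc, T. M., and Rivoirard, V. (2022). Adaptive warped kernel estimation for nonparametric regression with circular responses. arXiv:2204.02726.
\bibitem[Racine and Li(2004)]{RL} Racine, J. and Li, Q. (2004). Nonparametric estimation of regression functions with both categorical and continuous data. \emph{J. Econometrics}, 119:99--130.
\bibitem[Schafgans and Zinde-Walsh(2026)]{SZ} Schafgans, M. and Zinde-Walsh, V. (2026). Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.
\bibitem[Trotter(1959)]{Tr} Trotter, H. F. (1959). An elementary proof of the central limit theorem. \emph{Arch. Math.}, 10:226--234.
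\bibitem[von Bahr and Esseen(1965)]{vBE} von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36:299--303.
\bibitem[Zavatone-Veth and Pehlevan(2024)]{ZP} Zavatone-Veth, J. A. and Pehlevan, C. (2024). Nadaraya--Watson kernel smoothing as a random energy model. arXiv:2408.03769.
\end{thebibliography}

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large Supplementary Material\end{center}

\section{Properties of the estimator: assumptions and proofs}

Each result uses only the assumptions named in its statement.

\begin{enumerate}[label=(A\arabic*)]
\item Given $(\bm X,\bm Z)$, the angle $\Theta$ has a density on $[0,2\pi)$ bounded by $B$.

\item The distribution of $(\bm X,\bm Z,\Theta)$ is fixed, with a bounded design density $f$. For each $\tilde{\bm z}$, the function $(f\ell e^{\ii m})(\cdot,\tilde{\bm z})$ is twice differentiable at $\bm x$, and $f(\cdot,\tilde{\bm z})$ and $f(\cdot,\tilde{\bm z})\E[e^{2\ii\Theta}\mid\cdot,\tilde{\bm z}]$ are continuous at $\bm x$. The kernel $K$ is a product of $k$ copies of a bounded symmetric density with finite second moment. The kernel $L_{\bm\lambda}$ takes values in $[0,1]$ and may depend on $n$, with $\liminf g_{\bm\lambda}(\bm x)>0$. Finally, $h\to0$ and $nh^k\to\infty$.

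\item We have $0<\E W<\infty$ and $\liminf|\E[We^{\ii\Theta}]|/\E W>0$. The limit \eqref{eq:F} exists, and is finite and differentiable, on an open interval containing $[1,2]$. It satisfies $F'(1)<0$.

\item The integers $c\ge2$ and $k\ge1$ are fixed, and $p\to\infty$. The variables $\bm X,\bm Z,\varepsilon$ are independent, and $\bm Z$ is uniform on $\{1,\dots,c\}^p$. The density $f_{\bm X}$ is fixed, bounded and Lipschitz, with $f_{\bm X}(\bm x)>0$. The error has a fixed bounded density, with $\E e^{\ii\varepsilon}=\ell>0$. The kernel $K$ is as in (A2), with $\int K^q<\infty$ for all $q>0$, as holds for the Gaussian and Epanechnikov kernels. Finally, $h\to0$ and $m\in\mathcal M(A)$ with $A\to0$.
\end{enumerate}

In the first two proofs, $C$ and all implied constants are absolute.

\begin{proof}[Proof of Proposition~\ref{prop:cart}]
Let $\bar\xi=\bar Te^{\ii(\Theta-\mH)}/\lH$. From the definitions and $\lH\le1$,
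\begin{equation}\label{eq:basic}
\E\bar\xi=\frac1n,\quad\E|\bar\xi|^2=\frac\nu n,\quad\Prob(\xi\ne\bar\xi)\le\frac\nu n,\quad\min(1,|\xi|)\le|\bar\xi|\le|\xi|,\quad\frac1n\le\nu .
\end{equation}
Write $\|g\|_j$ for the largest supremum norm of a partial derivative of $g$ of order at most $j$. Define $\mathcal Pg(s)=\E g(s+\xi-1/n)$ and $\mathcal Ag=\mathcal Pg-g$. Replace $\xi$ by $\bar\xi$ and expand to second order. The linear term has mean zero, so
\begin{equation}\label{eq:gen}
\|\mathcal Ag\|_0\le2\|g\|_0\Prob(\xi\ne\bar\xi)+C\|g\|_2\E|\bar\xi-1/n|^2\le C\|g\|_2\,\nu/n .
\end{equation}
This bounds $\Gamma=n\mathcal Ag(1)$. The operator $\mathcal A$ commutes with differentiation, so two applications of \eqref{eq:gen} give $\|\mathcal A^2g\|_0\le C\|g\|_4\nu^2/n^2$. Now $\E g(S)=\mathcal P^ng(1)$, and telescoping twice yields
\begin{equation}\label{eq:tele}
\mathcal P^ng=g+n\mathcal Ag+\sum_{j=0}^{n-2}(n-1-j)\mathcal P^j\mathcal A^2g .
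\end{equation}
Since $\mathcal P$ does not increase the supremum norm, the last sum is bounded by $C\|g\|_4\nu^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Choose the value of $\Arg0$ so that $\err=\Arg S$ also when $S=0$. This changes $V$ by at most $\pi^2n\Prob(\xi=-1)\le\pi^2r$. For every $s\in\mathbb C$,
\begin{equation}\label{eq:arg}
|\Arg s|\le\pi\min(1,|s-1|).
\end{equation}
Let $S_-=S-\xi_n$. Outside an event of probability at most $\nu$, every $\xi_i$ equals $\bar\xi_i$. Hence \eqref{eq:basic} gives
\begin{equation}\label{eq:conc}
\E\min(1,|S-1|^2)\le2\nu,\qquad\E\min(1,|S_--1|^2)\le3\nu .
\end{equation}
By \eqref{eq:basic}, \eqref{eq:arg} and \eqref{eq:conc}, $\E\err^2\le2\pi^2\nu$ and $V\le\pi^2\nu$. This proves (a) when $\nu\ge1/16$. Assume from now on that $\nu<1/16$, so that $n>16$.

Fix a smooth $\chi:\mathbb C\to[0,1]$ equal to $1$ for $|s-1|\le1/4$ and to $0$ for $|s-1|\ge1/2$. The function $\chi\Arg$ is smooth and vanishes at $1$, so its expectation at $S$ is $O(\nu)$ by Proposition~\ref{prop:cart}. The function $(1-\chi)\Arg$ contributes at most $\pi\Prob(|S-1|>1/4)\le C\nu$. Thus $|\E\err|\le C\nu$, and it remains to prove that $|\E\err^2-V|\le C(\nu^2+r)$. Write $\Arg^2=\phi_1+\phi_2$ with $\phi_1=\chi\Arg^2$.

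\emph{The smooth part.} The function $\phi_1$ vanishes on the positive real axis. Hence Proposition~\ref{prop:cart} gives $\E\phi_1(S)=n\mathcal A\phi_1(1)+O(\nu^2)$, and also $\E\phi_1(1+\xi)=\mathcal A\phi_1(1+1/n)$. By \eqref{eq:gen} applied to the first derivatives of $\phi_1$, the function $\mathcal A\phi_1$ is Lipschitz with constant $C\nu/n$. Since $1/n\le\nu$,
\begin{equation}\label{eq:phi1}
\E\phi_1(S)=n\E\phi_1(1+\xi)+O(\nu^2).
\end{equation}

\emph{Light observations rarely move the resultant far.} Let $\xi'=\xi\,\mathbb I\{|\xi|\le1/8\}$ and $S'=\sum_i\xi_i'$. Since $\lH\le1$, we also have $\xi'=\bar\xi\,\mathbb I\{|\bar\xi|\le1/8\}$. By \eqref{eq:basic},
\[
|\E\xi'-1/n|\le8\nu/n,\qquad\E|\xi'-1/n|^2\le4\nu/n .
\]
A Taylor expansion shows that the operator $\mathcal A'$ built from $\xi'$ satisfies the final bound in \eqref{eq:gen}. Take a smooth $g:\mathbb C\to[0,1]$ equal to $0$ for $|s-1|\le3/16$ and to $1$ for $|s-1|\ge1/4$. As $|\xi'-1/n|\le3/16$, both $g(1)$ and $\mathcal A'g(1)$ vanish. So \eqref{eq:tele} gives
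\begin{equation}\label{eq:light}
\Prob(|S'-1|>1/4)\le\E g(S')\le C\nu^2 .
\end{equation}

\emph{The singular part.} Let $\kappa$ be the number of indices with $|\xi_i|>1/8$. By \eqref{eq:basic}, $\E\kappa\le64\nu$, and by independence $\E[\kappa(\kappa-1)]\le(64\nu)^2$. We have $|1-\kappa|\le\mathbb I\{\kappa=0\}+\kappa(\kappa-1)$. If $\kappa=0$, then $S=S'$, and $\phi_2(S)=0$ unless $|S'-1|>1/4$. By \eqref{eq:light} and symmetry,
\begin{equation}\label{eq:onejump}
\E\phi_2(S)=\E[\kappa\,\phi_2(S)]+O(\nu^2)=n\E[\phi_2(S)\,\mathbb I\{|\xi_n|>1/8\}]+O(\nu^2).
\end{equation}
For nonzero $s,s'$, the triangle inequality on the circle gives $\big||\Arg s'|-|\Arg s|\big|\le|\Arg(s'/s)|$. With \eqref{eq:arg} and the Lipschitz property of $\chi$, this yields
\[
|\phi_2(s')-\phi_2(s)|\le C\min\Big\{1,\frac{|s'-s|}{\min(1,|s|)}\Big\}.
\]
The bound also holds if $s'=0$ or $s=0$, the minimum being read as $1$ when $s=0$. Apply it with $s=1+\xi_n$ and $s'=S$. The difference $s'-s=S_--1$ is independent of $\xi_n$. For $0<a\le1$, \eqref{eq:conc} gives $\E\min(1,|S_--1|/a)\le\min(1,\sqrt{3\nu}/a)$. Conditioning on $\xi_n$, we see that replacing $S$ by $1+\xi_n$ on the right of \eqref{eq:onejump} costs at most $Cr$. The indicator can then be dropped, because $\phi_2(1+\xi)=0$ for $|\xi|\le1/8$. Hence $\E\phi_2(S)=n\E\phi_2(1+\xi)+O(\nu^2+r)$. Adding \eqref{eq:phi1} proves (a).

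(b) The angle $\wrap{\mh-\theta}=\wrap{\err+\beta}$ differs from $\err+\beta$ only if $|\err+\beta|\ge\pi$. This forces $|\err|\ge\pi/2$, an event of probability at most $C\nu$. When the two quantities differ, they differ by $2\pi$, and their squares differ by $4\pi(|\err+\beta|-\pi)\le4\pi|\beta|$. The first two bounds now follow from $|\E\err|\le C\nu$. The third follows from these and (a).

(c) We have $\min(1,|1+\xi|)\ge|\sin(\Theta-\mH)|$, and $|\xi|$ is a function of the covariates. Conditioning on them,
\[
r\le64\nu B\int_0^{2\pi}\min(1,\sqrt\nu/|\sin t|)\,dt\le CB\nu^{3/2}\log(2+1/\nu).
\]
For any real $a$ and $\eta>0$, the set $\{t\in[0,2\pi):|\sin t-a|\le\eta\}$ has measure at most $C\sqrt\eta$. Choosing $\eta$ with $CB\sqrt\eta=1/2$ shows that, for every $\theta$,
\begin{equation}\label{eq:noise}
\Var[\sin(\Theta-\theta)\mid\bm X,\bm Z]\ge1/(CB^4).
\end{equation}
Let $w_i=T_i/\sum_jT_j$, with $0/0=0$. Since $|\sum_iw_ie^{\ii\Theta_i}|\le1$,
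\[
|\wrap{\mh-\theta}|\ge|\sin(\mh-\theta)|\ge\Big|\sum_iw_i\sin(\Theta_i-\theta)\Big| .
\]
Conditional independence and \eqref{eq:noise} give $\E\wrap{\mh-\theta}^2\ge n\E w_n^2/(CB^4)$.

Let $\Omega=\{T_i\le1\text{ for all }i<n\}$. Since $\Prob(T>1)\le\E\bar T=1/n$, we have $\Prob(\Omega)\ge(1-1/n)^{n-1}\ge1/e$. Also $\E[T\mid T\le1]\le\E\bar T$, so $\E[\sum_{i<n}T_i\mid\Omega]\le1$. Jensen's inequality, conditionally on $T_n$ and $\Omega$, gives
\[
n\E w_n^2\ge\frac ne\,\E\frac{T^2}{(T+1)^2}\ge\frac v{4e}.
\]
This argument does not involve $\lH$.

(d) We have $\Var(\err)\ge\E\wrap{\mh-\mH-\E\err}^2$. By (a) and (c), $\Var(\err)\asymp v\asymp\nu$, and $\nu^2+r=o(v)$ if $v\to0$. This proves the first claim. If $v\to0$, then $\err\to0$ in probability, so consistency is equivalent to $\wrap{\mH-m}\to0$. Conversely, consistency and boundedness imply $\E\wrap{\mh-m}^2\to0$, and so $v\to0$ by (c). The last two statements follow from (b).
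\end{proof}

From here on, constants may depend on the fixed quantities in the assumptions, but not on $n$ or on $m\in\mathcal M(A)$. We will use the bound
\begin{equation}\label{eq:lin}
|\Arg(1+s)^2-(\operatorname{Im}s)^2|\le C|s|^q,\qquad s\in\mathbb C,\quad2\le q\le3 .
\end{equation}
It follows from a Taylor expansion for $|s|\le1/2$, and from \eqref{eq:arg} otherwise.

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Each summand in \eqref{eq:G} is bounded and twice differentiable at $\bm x$. Its second-order Taylor remainder at $\bm x+\bm y$ is therefore $o(\|\bm y\|^2)$ as $\bm y\to\bm0$, and $O(\|\bm y\|^2)$ globally. By dominated convergence and the symmetry of $K$,
\[
\E[We^{\ii\Theta}]=h^k\big[G_{\bm\lambda}(\bm x)+\tfrac12\mu_2(K)h^2\operatorname{tr}\nabla^2G_{\bm\lambda}(\bm x)+o(h^2)\big].
\]
This is uniform in $\bm\lambda$, since the sum in \eqref{eq:G} is finite and has coefficients in $[0,1]$. It follows that $n\E W\asymp nh^k\to\infty$, while $W$ is bounded. So, for large $n$, we have $n\Prob(W>0)>1$, $b=n\E W$ and $\mH=m^\circ$. Moreover $\sup|\xi|$ and $\nu$ are $O(1/(nh^k))$, and hence $r=0$.

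Taking arguments in the last display gives
\[
\wrap{\mH-m_{\bm\lambda}}=\tfrac12\mu_2(K)h^2\operatorname{Im}\frac{\operatorname{tr}\nabla^2G_{\bm\lambda}}{G_{\bm\lambda}}+o(h^2),\qquad
\operatorname{Im}\frac{\operatorname{tr}\nabla^2G_{\bm\lambda}}{G_{\bm\lambda}}=\frac{2\nabla g_{\bm\lambda}^\top\nabla m_{\bm\lambda}}{g_{\bm\lambda}}+\operatorname{tr}\nabla^2m_{\bm\lambda}.
\]
By \eqref{eq:lin} with $q=3$, $V=V^\circ+O((nh^k)^{-2})$. The identity $2\sin^2t=1-\operatorname{Re}e^{2\ii t}$, the continuity conditions in (A2) and dominated convergence show that $V^\circ$ has the stated expansion. Apply Theorem~\ref{thm:main}(b) with $\theta=m_{\bm\lambda}(\bm x)$.
\end{proof}

The next lemma compares truncated and classical quantities. Write $\mu^\circ=n\E[Ue^{\ii\Theta}]$, so that $m^\circ=\Arg\mu^\circ$.

\begin{lemma}\label{lem:trunc}
Suppose that $a_n(q)\le1/8$ for some $q\in(1,2]$. Then $n\Prob(W>0)>1$, and $T=tU$ for a constant $t\in[1,1+4a_n(q)]$. Moreover,
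\[
v\le4a_n(q),\qquad|\lH e^{\ii\mH}-\mu^\circ|\le n\E|\bar T-U|\le8a_n(q).
\]
\end{lemma}

\begin{proof}
For $y\ge0$, both $(y-1)_+$ and $\min(y,1)^2$ are at most $y^q$. Hence $n\E\min(2U,1)\ge2-4a_n(q)>1$, while $n\E\min(U,1)\le1$. So $b$ exists and $t=n\E W/b\in[1,2)$. By \eqref{eq:b}, $t-1=n\E(T-1)_+$. This quantity and $v$ are both at most $n\E T^q\le4a_n(q)$. Finally, $n\E|\bar T-U|\le n\E(T-\bar T)+n\E(T-U)=2(t-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Since $F(\alpha)<0$, Lemma~\ref{lem:trunc} applies with $q=\alpha$ for large $n$. As $|\mu^\circ|$ stays away from zero,
\begin{equation}\label{eq:close}
t\to1,\qquad\lH/|\mu^\circ|\to1,\qquad v+|\wrap{\mH-m^\circ}|=O(a_n(\alpha)).
\end{equation}
Theorem~\ref{thm:main}(d) gives $\Var(\err)\sim V\asymp v$. By \eqref{eq:noise}, $V^\circ\asymp a_n(2)$.

Suppose that $F'(2)<0$. Then $a_n(q)=o(a_n(2))$ for some $q\in(2,3)$. By \eqref{eq:lin} and \eqref{eq:close},
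\[
V=\frac{t^2}{\lH^2}\,n\E[U^2\sin^2(\Theta-\mH)]+O(a_n(q))=V^\circ+o(a_n(2)).
\]
Suppose instead that $F'(2)\ge0$, so that $F'(\alpha)=0$. Let $\Prob_\alpha$ be the law with density $nU^\alpha/a_n(\alpha)$. For $\delta>0$, Markov's inequality gives
\[
\Prob_\alpha(|\log U|>\delta s_n)\le e^{-\eta\delta s_n}\,\frac{a_n(\alpha+\eta)+a_n(\alpha-\eta)}{a_n(\alpha)} .
\]
This tends to zero for a small fixed $\eta>0$, because $F(\alpha\pm\eta)-F(\alpha)=o(\eta)$. Therefore
\[
v\ge n\E\min(U,1)^2=a_n(\alpha)\,\E_\alpha\min(U^{2-\alpha},U^{-\alpha})\ge a_n(\alpha)e^{-2\delta s_n}[1-o(1)].
\]
Since $\delta$ is arbitrary, $V=\exp\{s_n[F(\alpha)+o(1)]\}$ in both cases. In particular $a_n(\alpha)=o(\sqrt V)$. If $F'(2)>0$, then $F(2)>F(\alpha)$. This proves (a) and (b).

For (c), part (a) allows us to replace $\err$ by $\wrap{\mh-m^\circ}$. This angle equals $\Arg S^\circ$ whenever $S^\circ=\sum_iU_ie^{\ii\Theta_i}/\mu^\circ$ is nonzero. For independent centered real variables and $1\le q\le2$, \citet{vBE} proved that $\E|\sum_iY_i|^q\le2\sum_i\E|Y_i|^q$. Applied to the real and imaginary parts of $S^\circ-1$, this gives
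\begin{equation}\label{eq:vbe}
\E|S^\circ-1|^q\le Ca_n(q),\qquad1\le q\le2 .
\end{equation}
In particular, $S^\circ\to1$ in probability.

The derivative of $F(q)/q$ at $q=2$ has the sign of $2F'(2)-F(2)$. Suppose that it is negative. Convexity and $F(1)=0$ give $F'(2)\ge F(2)>2F'(2)$, so $F'(2)<0$ and $V\sim V^\circ$. Also $a_n(q)/a_n(2)^{q/2}\to0$ for some $q>2$. This is Lyapunov's condition for $\operatorname{Im}S^\circ$, which has mean zero and variance $V^\circ$. Since $\Arg S^\circ=[1+o_P(1)]\operatorname{Im}S^\circ$, the normal limit follows.

Suppose that the derivative is positive. Then $F(q)/q<F(\alpha)/2$ for some $q\in(1,2)$: take $q=\alpha$ if $\alpha<2$, and $q$ close to $2$ otherwise. By \eqref{eq:arg} and \eqref{eq:vbe}, $\Arg S^\circ=O_P(a_n(q)^{1/q})=o_P(\sqrt V)$.
\end{proof}

\begin{lemma}\label{lem:bias}
Assume (A4), and let $Q$ be the law with density $W/\E W$. Uniformly over $m\in\mathcal M(A)$ and over all nonnegative categorical kernels with $\E L_{\bm\lambda}(\bm z,\bm Z)>0$,
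\[
|\mu^\circ|\to\ell,\qquad\wrap{m^\circ-m}=\E_Q[m(\bm x,\bm Z)-m(\bm x,\bm z)]+O(h^2+A^2).
\]
\end{lemma}

\begin{proof}
Under $Q$, the variables $\bm X,\bm Z,\varepsilon$ remain independent and $\varepsilon$ keeps its law. The symmetry of $K$ and the Lipschitz property of $f_{\bm X}$ give $\E_Q(\bm X-\bm x)=O(h^2)$. Also $\E_Q\|\bm X-\bm x\|^2=O(h^2)$. A Taylor expansion then gives $\E_Q[m(\bm X,\bm Z)-m(\bm x,\bm Z)]=O(h^2)$. The difference $\Delta=m(\bm X,\bm Z)-m(\bm x,\bm z)$ satisfies $|\Delta|\le\|\bm X-\bm x\|+A$. Hence
\[
\mu^\circ=\ell e^{\ii m}\E_Qe^{\ii\Delta}=\ell e^{\ii m}[1+\ii\E_Q\Delta+O(h^2+A^2)],
\]
and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
For $q>0$, independence and dominated convergence give $n\E W^q\sim NM(q)^p\int K^q$. Thus \eqref{eq:F} holds with $s_n=p$ and the strictly convex function
\[
F(q)=\log M(q)-q\log M(1)-(q-1)\rho .
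\]
Using $(\log M)'(q)=u_q\log\lambda$ and $I(u_q)=qu_q\log\lambda-\log M(q)$, we find
\[
F'(1)=\rho_1-\rho,\qquad F'(2)=\rho_2-\rho,\qquad2F'(2)-F(2)=\rho_3-\rho .
\]
Strict convexity gives $F'(1)<F(2)<F'(2)$, which orders the thresholds. They lie in $(0,\log c)$ because $u_1,u_2\in(0,1-1/c)$.

If $\rho>\rho_1$, then (A3) holds by Lemma~\ref{lem:bias}, which also gives $\wrap{m^\circ-m}\to0$. Theorems~\ref{thm:general} and~\ref{thm:main}(d) now yield the second half of (a), the first claim in (b), the equivalence $V\sim V^\circ$ in (c), and (d). Under the law with density proportional to $W^2$, $\wrap{m(\bm X,\bm Z)-m^\circ}\to0$ in probability. So $V^\circ\sim a_n(2)\sigma_1^2/\ell^2$, which completes (c).

It remains to prove \eqref{eq:heavy} and the first half of (a). We use two elementary facts. First, the ratio $\pi_{j+1}/\pi_j=(c-1)(p-j)/(j+1)$ decreases in $j$. So if $j_n/p\to u_\alpha$ for some $\alpha>0$, and $\alpha_n$ is defined by $\pi_{j_n+1}/\pi_{j_n}=\lambda^{-\alpha_n}$, then $\alpha_n\to\alpha$ and
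\begin{equation}\label{eq:logconc}
\pi_{j_n+j}/\pi_{j_n}\le\lambda^{-\alpha_nj},\qquad\pi_{j_n+j}/\pi_{j_n}\to\lambda^{-\alpha j}\qquad\text{for every }j\in\mathbb Z .
\end{equation}
Second, summing two geometric series gives
\begin{equation}\label{eq:geom}
\sum_{j\in\mathbb Z}\lambda^{-aj}\min(y\lambda^j,1)^q\le Cy^a,\qquad y\ge0,
\end{equation}
uniformly for $a$ in compact subsets of $(0,q)$.

\emph{Proof of \eqref{eq:heavy}.} Here $F'(\alpha)=0$ and $j_n/p\to u_\alpha$. By \eqref{eq:close} and Lemma~\ref{lem:bias}, $b\sim NM(1)^p$, $\lH\to\ell$ and $\wrap{\mH-m}\to0$. By the definition of $V$,
\[
\frac V{N\pi_{j_n}}=\sum_j\frac{\pi_{j_n+j}}{\pi_{j_n}}\int\frac{f_{\bm X}(\bm x+h\bm y)}{f_{\bm X}(\bm x)}\,\E\big[\Arg(1+\xi)^2\mid D=j_n+j,\ \bm X=\bm x+h\bm y\big]\,d\bm y .
\]
For fixed $j$ and $\bm y$, the conditioning gives $\xi=[1+o(1)]\,\omega_n\lambda^jK(\bm y)e^{\ii\varepsilon}/\ell$, where the complex term $o(1)$ is uniform in $\bm Z$ and $\varepsilon$. Pass to a subsequence with $\omega_n\to\omega\in[1,1/\lambda]$. The function $\Arg^2$ is bounded and continuous away from $0$, and $\varepsilon$ has a density. So the integrand converges to that in \eqref{eq:heavy}, with $\omega$ in place of $\omega_n$.

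Fix $1<\alpha'<\alpha<\alpha''<2$. By \eqref{eq:arg} and \eqref{eq:logconc}, for large $n$ the integrand is at most
\[
C(\lambda^{-\alpha'j}+\lambda^{-\alpha''j})\min(K(\bm y)\lambda^j,1)^2 .
\]
By \eqref{eq:geom}, this bound has a finite sum and integral. Dominated convergence applies both to $V/(N\pi_{j_n})$ and to the series in \eqref{eq:heavy}, and gives them the same finite positive limit. Every subsequence has such a further subsequence, which proves \eqref{eq:heavy}.

\emph{The case $\rho<\rho_1$.} Now let $j_n$ be the least integer with $N\pi_{j_n}\ge1$. The standard binomial bounds
\begin{equation}\label{eq:types}
(p+1)^{-1}e^{-pI(j/p)}\le\pi_j\le e^{-pI(j/p)}
\end{equation}
show that $j_n/p$ tends to the root of $I(u)=\rho$ in $(u_1,1-1/c)$. This root equals $u_\alpha$ for some $\alpha\in(0,1)$. The ratio $\pi_{j_n}/\pi_{j_n-1}$ is bounded, so $1\le N\pi_{j_n}\le C$. For $\tau\ge1$ and large $n$, \eqref{eq:logconc} and \eqref{eq:geom} with $q=1$ give
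\[
n\E\min\Big(\frac W{\tau\lambda^{j_n}},1\Big)\le C\tau^{-\alpha_n}\int K^{\alpha_n}\le C\tau^{-\alpha/2}.
\]
Since $n\Prob(W>0)\to\infty$, the number $b$ exists, and the display shows that $b\le\tau\lambda^{j_n}$ for a large fixed $\tau$. Keeping only the observations with $D=j_n$,
\[
\liminf v\ge\liminf N\pi_{j_n}\int\frac{f_{\bm X}(\bm x+h\bm y)}{f_{\bm X}(\bm x)}\min(K(\bm y)/\tau,1)^2\,d\bm y>0 .
\]
Theorem~\ref{thm:main}(c) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
Let $Q$ and $Q^{\rm cap}$ be the laws in Lemma~\ref{lem:bias} for the two kernels. Under $Q$, the coordinates of $\bm Z$ are independent and $D$ is binomial with parameters $p$ and $u_1$. By the central limit theorem, for large $p$,
\[
M(1)^p\ge\E L_\lambda^{\rm cap}(\bm z,\bm Z)\ge M(1)^p\,Q(D\ge pu_1)\ge M(1)^p/3 .
\]
Since $\lambda^{pu_1}/M(1)^p=e^{p\rho_1}$, it follows that
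\begin{equation}\label{eq:cap}
dQ^{\rm cap}/dQ\le3,\qquad\sup U^{\rm cap}\le Ce^{p\rho_1}/N\to0 .
\end{equation}
For the capped kernel and large $n$, we therefore have $\bar T=T=U$, $\mH=m^\circ$ and $\lH\to\ell$. Keeping only $D=\lfloor pu_1\rfloor$ for the lower bound,
\[
C^{-1}N\pi_{\lfloor pu_1\rfloor}\,(e^{p\rho_1}/N)^2\le v^{\rm cap}\le\sup U^{\rm cap}.
\]
By \eqref{eq:types}, $v^{\rm cap}=e^{-p[\rho-\rho_1+o(1)]}$. Theorem~\ref{thm:main}(d), and \eqref{eq:lin} with $q=3$, give the variance statements. Also $(\sup U^{\rm cap})^2/v^{\rm cap}\to0$, so Lindeberg's condition holds for $\operatorname{Im}S^{\rm cap}$. As $S^{\rm cap}\to1$ in probability, the normal limit follows. By strict convexity, $F(\alpha)>(\alpha-1)F'(1)\ge F'(1)=\rho_1-\rho$. Thus $V^{\rm cap}/V\to0$ exponentially fast.

Finally, changing one coordinate of $\bm Z$ changes $m(\bm x,\bm Z)$ by at most $A/p$. The Efron--Stein inequality gives $\Var_Q[m(\bm x,\bm Z)]\le A^2/p$. By \eqref{eq:cap}, the means of $m(\bm x,\bm Z)$ under $Q$ and $Q^{\rm cap}$ differ by at most $3A/\sqrt p$. Apply Lemma~\ref{lem:bias} to both kernels.
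\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Lower bound in (a).} We use Le Cam's two-point method. Fix $u\in(0,u^*)$ and a smooth $\varphi:\mathbb R^k\to[0,1]$ supported in the unit ball, with $\varphi(\bm0)=1$. For a large constant $C_0$ and all large $n$, the two functions
\[
m_\pm(\bm x',\bm z')=\pm A\Big(u-\frac{d_H(\bm z',\bm z)}p\Big)_+\varphi\Big(\frac{\bm x'-\bm x}{C_0\sqrt A}\Big)
\]
belong to $\mathcal M(A)$. The Kullback--Leibler divergence between a von Mises law and its rotation by $t$ is at most $Ct^2$. Chernoff's bound gives $\Prob(D\le pu)\le e^{-pI(u)}$. So the divergence between the two laws $P_\pm$ of the sample is at most
\[
CnA^{2+k/2}e^{-pI(u)}=e^{p[\rho^*-I(u)+o(1)]}\to0 .
\]
By Pinsker's inequality, $\int\min(dP_+,dP_-)\to1$. For large $n$ and every angle $\theta$, the triangle inequality gives $\wrap{\theta-Au}^2+\wrap{\theta+Au}^2\ge2(Au)^2$. Hence every estimator has $\mathcal R(\tilde m)\ge(Au)^2\int\min(dP_+,dP_-)$. Let $u\uparrow u^*$.

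\emph{Upper bounds in (a).} Fix $u\in(u^*,1-1/c)$, choose $\lambda$ with $u_1=u$, and take $h^2=A/p$. Then $\rho=\rho^*+2\gamma$ and $\rho_1=I(u)<\rho^*$. The weights do not depend on $m$, so all the bounds below are uniform over $\mathcal M(A)$.

For the capped kernel, \eqref{eq:cap} and Lemma~\ref{lem:bias} give
\[
\nu\le Ce^{pI(u)}/N=e^{p[I(u)-\rho^*-2\gamma+o(1)]}=o(A^2)
\]
and
\[
|\wrap{\mH^{\rm cap}-m}|\le A\,\E_{Q^{\rm cap}}(D/p)+o(A)\le A\big(u+3\E_Q|D/p-u|\big)+o(A)=Au+o(A).
\]
By Theorem~\ref{thm:main}(a) and (b), $\limsup\mathcal R(\mh^{\rm cap})/A^2\le u^2$.

For the kernel $\lambda^D$, Lemmas~\ref{lem:trunc} and~\ref{lem:bias} show that $\nu$ and $|\wrap{\mH-m^\circ}|$ are $O(a_n(\alpha))$. This is exponentially small in $p$, and hence $o(A^2)$ when $\gamma=0$. Lemma~\ref{lem:bias} also gives $|\wrap{m^\circ-m}|\le Au+o(A)$, so the same risk bound holds. In both cases, a diagonal argument with $u\downarrow u^*$ produces the sequence $\lambda_n$.

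\emph{Part (b).} By \eqref{eq:noise} and Lemma~\ref{lem:bias}, $V^\circ\asymp a_n(2)$ uniformly in $m$. So the hypothesis means that $a_n(2)\to0$. Let $u_{1,n}\in(0,1-1/c]$ be the value of $u_1$ at $\lambda_n$. Direct calculation gives $M(2)/M(1)^2=e^{J(u_{1,n})}$. By independence, and the Cauchy--Schwarz inequality for the continuous factor of $W$, $a_n(2)\ge e^{pJ(u_{1,n})}/n$. Hence $\limsup J(u_{1,n})\le\rho^*$, that is, $\liminf u_{1,n}\ge u^\circ$.

Take $m(\bm x',\bm z')=A\,d_H(\bm z',\bm z)/p$, which lies in $\mathcal M(A)$ and vanishes at $(\bm x,\bm z)$. Then $\lH e^{\ii\mH}=\ell\,n\E[\bar Te^{\ii AD/p}]$. It follows that $\lH\to\ell$. Since $n\E[UD/p]=u_{1,n}$, Lemma~\ref{lem:trunc} with $q=2$ gives
\[
\beta=\wrap{\mH-m}=A\,n\E[\bar TD/p]+O(A^2)=A[u_{1,n}+o(1)].
\]
By Theorem~\ref{thm:main}(b) and (c), $\E\wrap{\mh-m}^2\ge\beta^2+v/C-C|\beta|v\ge\beta^2$ for large $n$. Together with (a), this gives the bound on the ratio of risks.

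Finally, $I(u)$ is the Kullback--Leibler divergence of the Bernoulli law with parameter $u$ from the one with parameter $1-1/c$, and $J(u)$ is the corresponding R\'enyi divergence of order two. Jensen's inequality gives $J>I$ on $(0,1-1/c)$, so $u^\circ>u^*$. As $u\downarrow0$, $\log c-I(u)\sim u\log(1/u)$ and $\log c-J(u)\sim2u$. Hence $u^\circ/u^*\sim\frac12\log(1/u^*)\to\infty$ as $\rho^*\uparrow\log c$.
\end{proof}

\end{document}
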